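# When Does a Saddle-Node Bifurcation Make a Buck Converter Jump? Sharp Gain and Ramp Limits for Loops That Ring Below Half the Switching Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-frequency buck converter in continuous conduction is considered. Its loop is rational, strictly proper and of any order. The loop poles lie in the closed left half-plane, with ringing frequencies below half the switching frequency. The S-plot, introduced to locate saddle-node bifurcations, is shown to be a Mellin transform of the sampled-data return difference. Two limits follow. They depend only on the loop poles, and they are sharp when the zeros, gain and ramp are free.

First, for a loop of order at least two without an integrator, the effective DC gains at which a nondegenerate saddle-node bifurcation destroys a stable solution form an explicit open interval. This interval tends to $(-1,0)$ at high switching frequency. Second, the infimum of the stabilizing ramp slope, relative to the total slope at the comparator, is found for every duty cycle. For a lossless loop of any order, stable period-one operation without a ramp is possible exactly for $D<1/2$. Both limits fail when a resonance lies just above half the switching frequency.

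## I. INTRODUCTION

The steady state of a buck converter is a periodic solution, and its stability is decided by its sampled-data poles. A saddle-node bifurcation (SNB) is associated with a pole at 1. For an arbitrary loop, Fang [1] wrote the SNB condition in closed form as $\mathcal S(D)=m_a$. Here $D$ is the duty cycle, $m_a$ is the ramp slope, and the function $\mathcal S$ is the *S-plot*.

This condition concerns one pole only, and the known examples behave differently.

- Under the state feedback of [1], a stable solution disappears and the output jumps. The DC feedback in that example is *positive*.
- Under current mode control (CMC) with a constant current load, a jump also occurs [3]. The DC feedback is *zero*.
- Under CMC with a resistive load, the SNB joins two solutions that are already unstable [2]. The DC feedback is *negative*.

An exact Nyquist test [3] decides stability for any one given design. Ramp requirements are known for individual schemes. For example, CMC and $V^2$ control without a ramp need $D<1/2$ in their first- and second-order approximations [4], [5]. These results do not say what can happen over *all* compensators, and the following questions appear not to have been treated.

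1) At which DC gains can an SNB destroy a *stable* solution? Is this possible under negative feedback?
2) Can stability at *one* operating point exclude SNB at *every* duty cycle?
3) How small can the ramp be when the compensator is free? Is the limit $D=1/2$ peculiar to the usual schemes?

They are answered here for loops of any order with no right half-plane pole and no ringing at or above half the switching frequency. The first two questions concern loops without an integrator.

To indicate the size of the answers, let $\sigma_\Sigma$ be the sum of the decay rates of the loop poles, multiplied by the period $T$. For an ideal power stage under static feedback, $\sigma_\Sigma=T/RC$. For fixed poles and small $T$, jumps are possible exactly for effective DC gains between $-1-\sigma_\Sigma/2$ and $\sigma_\Sigma/3$. Ramp-free operation is possible exactly for $D$ below $1/2+\sigma_\Sigma/8$. These values have errors $O(T^2)$, and the exact values are given below.

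The new step is an identity showing that the *shape* of the S-plot encodes all the sampled-data poles. It is combined with two classical tools. One is the description of the convex hull of the stable polynomials [7], [8]; see [9] for the related problem of root optimization under one affine constraint. The other is the rule of signs for Laplace transforms [10]. The identity was suggested by a theorem of Rodriguez-Villegas [11] on the zeros of Hilbert polynomials, whose critical line corresponds to $D=1/2$ when all loop poles are at the origin. That theorem is not used in the proofs.

Section II recalls the model. Section III derives the identity, and Section IV describes the S-plots of stable converters. Sections V and VI give the gain and ramp limits. Examples and conclusions follow in Sections VII and VIII.

## II. REVIEW OF THE SWITCHING MODEL

In state-space form, the converter of [1] is

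$$\dot x=Ax+bv_d+w,\qquad y=v_r-cx,\qquad G(s)=c(sI-A)^{-1}b. \tag{1}$$

The state $x\in\mathbb R^n$ includes the power stage and the compensator, and $w$ and $v_r$ are constant. At each clock instant, $v_d$ is set to $v_s>0$. It is reset to 0 for the rest of the cycle as soon as $y\le h(t):=m_a\,(t\bmod T)$, where $m_a\ge0$. Let $\omega_s=2\pi/T$.

The pair $(A,b)$ is given and controllable. A *design* is a choice of $c$, $m_a$, $v_r$ and $w$. Varying $c$ produces every strictly proper $G$ with denominator $\det(sI-A)$. Except in Example 3, the eigenvalues of $AT$ are assumed to satisfy

$$\lambda_i=-\sigma_i+j\theta_i,\qquad \sigma_i\ge0,\qquad |\theta_i|<\pi. \tag{2}$$

Repeated poles and arbitrarily fast real poles are allowed. Put $\sigma_\Sigma=\sum\sigma_i$. The loop is *lossless* if $\sigma_\Sigma=0$.

Let $x^0,y^0$ be a $T$-periodic solution that switches at $d=DT$, with $0<D<1$. Put $m_1=-\dot y^0(d^-)$ and $\mu=m_a+m_1$. The solution is *regular* if $y^0>h$ on $[0,d)$ and $\mu>0$. It is *stable* if all its sampled-data poles are strictly inside the unit circle.

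For invertible $A$, the S-plot is the left side of [1, Eq. (8)]. At a duty cycle $\xi$,

$$\mathcal S(\xi)=-\frac{v_s}{T}\sum_{k=-\infty}^{\infty}e^{j2\pi k\xi}G(jk\omega_s)=-v_s\,c\,e^{AT\xi}(I-e^{AT})^{-1}b. \tag{3}$$

The sum is the Fourier series of the last expression [2], which also defines $\mathcal S(0)$ and $\mathcal S(1)$. The mean of $\mathcal S$ over $[0,1]$ is $-v_sG(0)/T$. Define the *effective DC gain*

$$\kappa=\frac{v_sG(0)}{(m_a+m_1)T}. \tag{4}$$

This is the DC loop gain computed with the modulator gain $1/(\mu T)$ of [6]. Negative DC feedback means $\kappa>0$.

In all derivations, time and $b$ are scaled so that $T=v_s=1$. Put

$$E=e^A,\qquad q_i=e^{\lambda_i},\qquad a(z)=\det(zI-E).$$

The Jacobian of the cycle map at a regular solution is $e^{A(1-D)}(I-bc/\mu)e^{AD}$ [2, Eq. (9)]. It is similar to $E(I-bc/\mu)$, so its characteristic polynomial $\chi$ satisfies

$$\frac{\chi(z)}{a(z)}=1+\frac1\mu\,c(zI-E)^{-1}Eb. \tag{5}$$

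The matrix $J=\int_0^1e^{At}dt$ is invertible by (2). Define

$$P(\xi)=cJ^{-1}\int_\xi^1e^{At}dt\;b. \tag{6}$$

For invertible $A$, one has $P(\xi)=\mathcal S(1)-\mathcal S(\xi)$.

The derivative $\dot x^0(t)$ equals $e^{At}\dot x^0(0^+)$ before the switching, and $e^{At}\dot x^0(0^+)-e^{A(t-D)}b$ after it. Its integral over a cycle vanishes, so $J\dot x^0(0^+)=\int_0^{1-D}e^{At}dt\,b$. Therefore

$$-\dot y^0(t)=P(t)-P(t+1-D)\quad(0<t<D),\qquad m_1=P(D). \tag{7}$$

**Jump points.** Let $A$ be invertible. Then $a(1)>0$, and (5) and (7) give

$$\frac{\chi(1)}{a(1)}=\frac{m_a-\mathcal S(D)}{\mu}. \tag{8}$$

Let $\Phi(\xi)$ be the value of $h-y$ at the end of the pulse, for the periodic response to a square wave of duty cycle $\xi$. The state at that instant is $(I-E)^{-1}\int_0^\xi e^{At}dt\,b-A^{-1}w$. Hence $\Phi'=m_a-\mathcal S$, and the steady-state equation is $\Phi(D)=0$.

A regular solution is called a *jump point* if $\mathcal S(D)=m_a$, $\mathcal S'(D)\ne0$, and the other $n-1$ poles are strictly inside the unit circle. As $v_r$ passes through such a point, two regular solutions merge and disappear. By (8), exactly one of them is stable.

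## III. THE S-PLOT AS A MELLIN TRANSFORM

For $0<\xi<1$, define on the real line the measure

$$d\nu_\xi(\tau)=\frac{\sin\pi\xi}{\pi}\,\frac{e^{\xi\tau}}{1+e^\tau}\,d\tau=\frac{\sin\pi\xi}{2\pi}\,\frac{e^{(\xi-1/2)\tau}}{\cosh(\tau/2)}\,d\tau. \tag{9}$$

Euler's integral states that $\int_0^\infty u^{\xi-1}(u+q)^{-1}du=\pi q^{\xi-1}/\sin\pi\xi$ for $|\arg q|<\pi$. With $u=e^\tau$, it shows that $\nu_\xi$ is a probability measure. With partial fractions, it also gives

$$\int\frac{e^\lambda}{e^\tau+e^\lambda}\,d\nu_\xi(\tau)=\frac{\int_\xi^1e^{\lambda t}dt}{\int_0^1e^{\lambda t}dt},\qquad|\mathrm{Im}\,\lambda|<\pi.$$

Both sides are analytic in this strip. By (2), $\lambda$ may therefore be replaced by the matrix $A$.

For a real monic polynomial $\chi(z)=\prod_{i=1}^n(z-z_i)$, define

$$r_\chi(\tau)=\frac{\chi(-e^\tau)}{a(-e^\tau)}=\prod_{i=1}^n\frac{e^\tau+z_i}{e^\tau+q_i},\qquad f_\chi(\xi)=\int r_\chi\,d\nu_\xi. \tag{10}$$

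The product $\prod(e^\tau+q_i)$ is positive, and $r_\chi$ is bounded. Set $z=-e^\tau$ in (5) and integrate against $\nu_\xi$. Whenever $c$, $\mu$ and $\chi$ are related by (5), the result is

$$f_\chi(\xi)=1-P(\xi)/\mu. \tag{11}$$

In particular, $f_\chi$ extends analytically to $[0,1]$, with $f_\chi(1)=1$.

Let $\bar f_\chi$ be the mean of $f_\chi$ over $[0,1]$. Since $\int_0^1e^{\xi\tau}\sin\pi\xi\,d\xi=\pi(1+e^\tau)/(\pi^2+\tau^2)$, the mean of the density (9) is $1/(\pi^2+\tau^2)$. Combining this with (7) and (11) proves the basic identity.

**Theorem 1:** *Assume (2). A regular solution with characteristic polynomial $\chi$ satisfies*

$$m_a/\mu=f_\chi(D). \tag{12}$$

*If $A$ is invertible, then also*

$$m_a-\mathcal S(D)+\mathcal S(\xi)=\mu f_\chi(\xi)\qquad(0\le\xi\le1), \tag{13}$$

$$\frac{m_a-\mathcal S(D)}{\mu}=\kappa+\bar f_\chi,\qquad \bar f_\chi=\int_{-\infty}^\infty\frac{r_\chi(\tau)}{\pi^2+\tau^2}\,d\tau. \tag{14}$$

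When the $\lambda_i$ are distinct and nonzero, partial fractions give the closed form

$$f_\chi(\xi)=\frac{\chi(1)}{a(1)}+\sum_{i=1}^n\frac{\chi(q_i)\,e^{\lambda_i(\xi-1)}}{(q_i-1)\,a'(q_i)}. \tag{15}$$

## IV. S-PLOTS OF STABLE CONVERTERS

For $0\le k\le n$, let $\chi_k(z)=(z+1)^k(z-1)^{n-k}$ and $f_k=f_{\chi_k}$. Writing $\eta=\tanh(\tau/2)$, one has

$$f_k(\xi)=\int\eta^kW\,d\nu_\xi,\qquad W(\tau)=\prod_{i=1}^n\frac{e^\tau+1}{e^\tau+q_i}. \tag{16}$$

These functions depend only on the loop poles. By the following known fact, $f_\chi$ is a convex combination of them for every stable solution.

**Lemma 1** ([7], [8])**:** *A real monic polynomial of degree $n$ with all roots in the closed unit disk is a convex combination of $\chi_0,\dots,\chi_n$. All weights are positive if the roots are in the open disk.*

*Proof.* A real factor is $z-\zeta=\frac{1+\zeta}2(z-1)+\frac{1-\zeta}2(z+1)$. A conjugate pair gives

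$$\tfrac{|1+\zeta|^2}{4}(z-1)^2+\tfrac{1-|\zeta|^2}{2}(z-1)(z+1)+\tfrac{|1-\zeta|^2}{4}(z+1)^2.$$

Multiply the factors. The weights sum to one because all the polynomials are monic. □

Damping enters through the asymmetry of $W$. Define

$$\Lambda(\tau)=\ln\frac{W(-\tau)}{W(\tau)},\qquad \Gamma=\prod_i\sec\frac{\theta_i}2,\qquad \epsilon=\sum_i\sigma_i\sec^2\frac{\theta_i}2.$$

**Lemma 2:** *One has*

$$1\le W\le\Gamma e^{\epsilon(1-\eta)/2}\ \ (\tau\in\mathbb R),\qquad 0\le\Lambda\le\epsilon\eta\ \ (\tau\ge0). \tag{17}$$

*Unless the loop is lossless, $\Lambda(\tau)>0$ for $\tau>0$. If all $|\theta_i|\le\pi/2$, then $\Lambda$ is concave on $[0,\infty)$.*

*Proof.* For $u=e^\tau$, one has $(u+|q_i|)\cos(\theta_i/2)\le|u+q_i|\le u+1$. Also,

$$\frac{u+|q_i|}{u+1}=\frac{1+\eta}2+\frac{1-\eta}2|q_i|\ge|q_i|^{(1-\eta)/2}.$$

These inequalities give the bounds on $W$.

Next, $|e^\tau+q_i|^2=2e^{\tau-\sigma_i}(\cosh(\tau+\sigma_i)+\cos\theta_i)$. Hence

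$$\Lambda(\tau)=\frac12\sum_i\int_{\tau-\sigma_i}^{\tau+\sigma_i}\psi_i(v)\,dv,\qquad\psi_i(v)=\frac{\sinh v}{\cosh v+\cos\theta_i}.$$

As $\psi_i$ is odd, the lower limit may be replaced by $|\tau-\sigma_i|$. This gives the sign of $\Lambda$. The upper bound follows from $\psi_i(v)\le\sec^2(\theta_i/2)\tanh(v/2)$ for $v\ge0$, together with $\tanh\frac{\tau+v}2+\tanh\frac{\tau-v}2\le2\eta$.

Finally, let $\gamma=\cos\theta_i\in[0,1]$. Then $\psi_i'(v)=(1+\gamma\cosh v)/(\cosh v+\gamma)^2$. Its derivative with respect to $\cosh v$ has the sign of $\gamma^2-2-\gamma\cosh v<0$. Thus $\psi_i'(\tau+\sigma_i)\le\psi_i'(\tau-\sigma_i)$, and $\Lambda''\le0$. □

For odd $k$, pairing $\tau$ with $-\tau$ in (16) gives

$$f_k(\xi)=\frac{\sin\pi\xi}{2\pi}\int_0^\infty\frac{\eta^kW(\tau)\,e^{-(\xi-1/2)\tau}}{\cosh(\tau/2)}\Big[e^{(2\xi-1)\tau}-e^{\Lambda(\tau)}\Big]d\tau. \tag{18}$$

The next lemma is the simplest case of the rule of signs [10].

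**Lemma 3:** *Let $r$ be continuous, with finite limits $r(-\infty)<0<r(+\infty)$. Suppose $(\tau-\tau_0)r(\tau)\ge0$ for some $\tau_0$ and all $\tau$. Then $F(\xi)=\int r\,d\nu_\xi$ has exactly one zero in $(0,1)$. The zero is simple, and $F$ is negative before it and positive after it.*

*Proof.* The derivative of $\pi e^{-\xi\tau_0}F(\xi)/\sin\pi\xi$ is

$$\int\frac{(\tau-\tau_0)\,r(\tau)\,e^{\xi(\tau-\tau_0)}}{1+e^\tau}\,d\tau>0.$$

The mass of $\nu_\xi$ escapes to $-\infty$ as $\xi\to0$, and to $+\infty$ as $\xi\to1$. Thus $F(0^+)<0<F(1^-)$. □

To prove sharpness, it is not enough to place the poles. The signal $y^0$ must also avoid meeting the ramp too early.

**Lemma 4:** *Let $\chi$ be real and monic of degree $n$, and let $0<D<1$ with $f_\chi(D)\ge0$. There is a design with $m_a=f_\chi(D)$ having a periodic response of duty cycle $D$ for which $y^0(D)=h(D)$, $\mu=1$, and (5) holds. This response is a regular solution in each of the following cases:*

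*(a) $f_\chi-f_\chi(D)$ is negative on $(0,D)$ and positive on $(D,1)$;*

*(b) $D$ is small enough, for the given $\chi$.*

*Regularity persists under small changes of $\chi$ and $D$ that keep $f_\chi(D)\ge0$.*

*Proof.* By (2), $A=\log E$ is a polynomial in $E$, so $(E,Eb)$ is controllable. Pole placement gives a $c$ satisfying (5) with $\mu=1$.

If $A$ is invertible, a periodic response exists for every $w$. Otherwise take $w=-Db$. The input then has zero mean, so $\int_0^1e^{A(1-t)}b\,(v_d-D)\,dt$ lies in the range of $A$. This is also the range of $I-E=-AJ$, so a periodic response exists.

Choose $v_r$ so that $y^0(D)=h(D)$. By (7) and (11), $m_1=1-f_\chi(D)$, so indeed $m_a+m_1=1$. Put $g=f_\chi-f_\chi(D)$. Integrating (7) gives, for $0\le t\le D$,

$$y^0(t)-h(t)=(D-t)m_a+\int_D^1g(\xi)\,d\xi-\int_t^{t+1-D}g(\xi)\,d\xi. \tag{19}$$

In case (a), the first integral is taken over exactly the set where $g$ is positive. Hence (19) is positive for $t<D$.

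In case (b), the derivative of (19) is $f_\chi(t)-f_\chi(D)-f_\chi(t+1-D)$. It tends to $-1$ uniformly on $[0,D]$ as $D\to0$, so (19) is again positive for $t<D$.

Finally, (19) and its derivative depend continuously on $(\chi,D)$, and the derivative at $t=D$ is $-1$. This gives persistence. □

Under $\nu_\xi$, the variable $(1-\eta)/2$ has the Beta$(1-\xi,\xi)$ distribution. With $\delta=2\xi-1$, its moments give

$$\int\eta\,d\nu_\xi=\delta,\qquad\int\eta^2d\nu_\xi=\frac{1+\delta^2}2,\qquad\int\eta^3d\nu_\xi=\frac{5\delta+\delta^3}6. \tag{20}$$

Averaging the second formula over $\xi$ yields $\int_0^\infty\eta^2(\pi^2+\tau^2)^{-1}d\tau=1/3$.

## V. THE GAINS AT WHICH A JUMP CAN OCCUR

In this section $A$ is invertible. Define

$$\kappa_-=-\bar f_0=-\int_{-\infty}^\infty\frac{W\,d\tau}{\pi^2+\tau^2},\qquad \kappa_+=-\bar f_1=\int_0^\infty\frac{\eta\,W\,(e^{\Lambda}-1)}{\pi^2+\tau^2}\,d\tau. \tag{21}$$

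**Necessity.** For even $k$, (16) gives $0<\bar f_k\le\bar f_0$. For odd $k$, $-\bar f_k$ is the second integral in (21) with $\eta$ replaced by $\eta^k$, so $\bar f_1\le\bar f_k\le0$. By Lemma 1,

$$\bar f_1\le\bar f_\chi\le\bar f_0$$

whenever $\chi$ has no root outside the unit circle.

At a jump point, (14) gives $\kappa=-\bar f_\chi$. If $n\ge2$, Lemma 1 applied to $\chi/(z-1)$ shows that both $\chi_0$ and $\chi_1$ have positive weight in $\chi$. Hence $\kappa_-<\kappa<\kappa_+$.

**Sufficiency.** Let $n\ge2$ and $\kappa_-<\kappa<\kappa_+$. As $\rho$ runs from $-1$ to $1$, the polynomial

$$\chi(z)=(z-1)(z+\rho)(z-|\rho|)^{n-2}$$

moves continuously from $\chi_0$ to $\chi_1$. Choose $\rho\in(-1,1)$ with $-\bar f_\chi=\kappa$.

If $\rho>0$, then $r_\chi$ satisfies Lemma 3 with $\tau_0=\ln\rho$. Take $D$ to be the simple zero of $f_\chi$, and apply Lemma 4(a).

If $\rho\le0$, then $r_\chi>0$, so $f_\chi>0$ on $(0,1)$. The analytic function $f_\chi$ is not constant. Otherwise $P\equiv0$, controllability would give $c=0$, and then $\chi=a$, although $a(1)\ne0$. Take a small $D$ with $f_\chi'(D)\ne0$, and apply Lemma 4(b).

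In both cases, (8), (13) and (14) show that the solution is a jump point with gain $\kappa$.

**Size of the interval.** By (17), for $\tau\ge0$,

$$W(e^\Lambda-1)\le2\Gamma e^{\epsilon/2}\sinh(\epsilon\eta/2)\le\Gamma(e^\epsilon-1)\eta.$$

Insert this in (21) and use the integral evaluated after (20). Together with (14) and Lemma 2, these steps prove the first main result.

**Theorem 2:** *Assume (2), and let $A$ be invertible.*

*(i) Every regular solution with no pole outside the unit circle satisfies*

$$\kappa-\kappa_+\le\frac{m_a-\mathcal S(D)}{\mu}\le\kappa-\kappa_-. \tag{22}$$

*In particular, if $\mathcal S(D)=m_a$ at a regular solution with $\kappa\notin[\kappa_-,\kappa_+]$, another pole is already outside the unit circle.*

*(ii) For $n\ge2$, the set of values of $\kappa$ at jump points, over all designs, is exactly $(\kappa_-,\kappa_+)$.*

*(iii) One has $-\Gamma e^\epsilon\le\kappa_-\le-1$ and $0\le\kappa_+\le\Gamma(e^\epsilon-1)/3$. Moreover, $\kappa_+=0$ if and only if the loop is lossless.*

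The same identity controls the S-plot away from the operating point. From (13) and (14),

$$\frac{m_a-\mathcal S(\xi)}{\mu}=\frac{m_a}\mu+\kappa+\bar f_\chi-f_\chi(\xi).$$

For a stable solution, $\bar f_\chi\ge-\kappa_+$ and $f_\chi\le\sup W\le\Gamma e^\epsilon$. If the right side above is positive on $[0,1]$, then $\Phi$ is strictly increasing, whatever the value of $v_r$.

A $T$-periodic solution requires $\Phi(D)=0$ if it switches, $\Phi(0)\ge0$ if the switch is always off, and $\Phi(1)\le0$ if it is always on. This proves the following.

**Corollary:** *Assume (2), and let $A$ be invertible. Suppose one stable regular solution satisfies*

$$\kappa+m_a/\mu>\Gamma e^\epsilon+\kappa_+. \tag{23}$$

*Then $\mathcal S(\xi)<m_a$ on $[0,1]$. For every $v_r$, with the other parameters fixed, the converter has at most one $T$-periodic solution, saturated solutions included.*

*Remarks:*

(a) For fixed $A$ and $T\to0$, one has $W=1+\sigma_\Sigma(1-\eta)/2+O(T^2)$ uniformly in $\tau$. Hence

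$$\kappa_-=-1-\sigma_\Sigma/2+O(T^2),\qquad\kappa_+=\sigma_\Sigma/3+O(T^2).$$

The right side of (23) tends to 1.

(b) For $m_a>0$, let $T_0=v_sG(0)/(m_aT)$ be the usual DC loop gain. The L-plot of [1] is $\mathcal L=\mathcal S/m_a+T_0$, and SNB occurs at the level $1+T_0$. By (22), stability already requires $\mathcal L(D)\le1+\kappa_+\mu/m_a$. For a lossless loop this level is 1, however large $T_0$ is.

(c) The bound must be stated in terms of $\kappa$, not $T_0$. For $0<\kappa<\kappa_+$, the construction above has $\rho>0$ and $m_a=0$. Moving $D$ slightly to the right gives jump points with arbitrarily small $m_a>0$, and hence arbitrarily large $T_0$.

## VI. THE LEAST RAMP AND THE DUTY-CYCLE LIMIT

Integrators are allowed in this section. Define

$$\phi(D)=\min\{f_k(D):\ k\text{ odd},\ 1\le k\le n\}. \tag{24}$$

By Lemma 3, each $f_k$ with odd $k$ has a single zero $D_k$ in $(0,1)$. Let $D_*$ be the largest of these zeros. Then $\phi<0$ on $(0,D_*)$, $\phi(D_*)=0$, and $\phi>0$ on $(D_*,1)$.

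**Lower bound.** Clearly $f_0>f_1$ on $(0,1)$. For even $k\ge2$,

$$f_k(D)-f_{k-1}(D)=\int\eta^{k-1}(\eta-1)W\,d\nu_D.$$

For $\tau>0$, the integrand, including the density, is positive at $-\tau$ and negative at $\tau$. The ratio of the two magnitudes is $e^{2(1-D)\tau+\Lambda(\tau)}>1$. Thus $f_k(D)>\phi(D)$ for every even $k$. By Lemma 1, $f_\chi(D)>\phi(D)$ for every stable $\chi$.

Lemma 1 also applies to $\chi=a$, for which $f_\chi\equiv1$. If $w_k$ are its weights, comparison of constant terms gives $\sum(-1)^kw_k=\prod q_i>0$. Some even $k$ therefore has positive weight, and so $\phi(D)<1$.

**Designs for $D<D_*$.** Choose an odd $k$ with $f_k(D)<0$, and let

$$\chi(z)=(z+\rho)^k(z-\rho)^{n-k}. \tag{25}$$

The value $f_\chi(D)$ is positive at $\rho=0$ and negative at $\rho=1$, so it vanishes at some $\rho\in(0,1)$. Lemma 3 applies to $r_\chi$ with $\tau_0=\ln\rho$. Lemma 4(a) then gives a stable regular solution with $m_a=0$.

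**Designs for $D\ge D_*$.** Choose an odd $k$ with $f_k(D)=\phi(D)\in[0,1)$. Put $\beta_i=(1-q_i)/(1+q_i)$, so that $\mathrm{Re}\,\beta_i\ge0$. Then $W$ is a constant multiple of $\prod(1+\beta_i\eta)^{-1}$. For $\eta>0$,

$$\frac{d\ln(\eta^kW)}{d\ln\eta}=k-n+\sum_i\mathrm{Re}\,\frac1{1+\beta_i\eta}.$$

Each term of the sum is nonincreasing in $\eta$, since its derivative is

$$-\frac{(1+|\beta_i|^2\eta^2)\,\mathrm{Re}\,\beta_i+2|\beta_i|^2\eta}{|1+\beta_i\eta|^4}.$$

So $\ln(\eta^kW)$ is concave in $\ln\eta$. The function $\eta^kW$ is negative for $\eta<0$, vanishes at $\eta=0$, and equals 1 at $\eta=1$. It therefore crosses the level $\phi(D)$ exactly once.

Lemma 3, applied to $\eta^kW-\phi(D)$, shows that Lemma 4(a) holds for $\chi_k$. Now let $\rho\uparrow1$ in (25). By persistence, this gives stable regular solutions with $m_a/\mu\to\phi(D)$. In view of (12), the second main result follows.

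**Theorem 3:** *Assume (2), and let $0<D<1$.*

*(i) Every stable regular solution of duty cycle $D$ has $m_a/\mu>\phi(D)$. Equivalently,*

$$m_a>\frac{\phi(D)}{1-\phi(D)}\,m_1. \tag{26}$$

*(ii) For $D\ge D_*$, the infimum of $m_a/\mu$ over all such solutions and all designs is $\phi(D)$.*

*(iii) Some design with $m_a=0$ has a stable regular solution of duty cycle $D$ if and only if $D<D_*$.*

**Value of $D_*$.** By (18), $f_k(1/2)\le0$ for odd $k$, with equality exactly for a lossless loop. If $\Lambda(\tau)\le\ell\tau$ for all $\tau\ge0$, then (18) gives $D_*\le(1+\ell)/2$. By (17), one may take $\ell=\epsilon/2$.

Now suppose all $|\theta_i|\le\pi/2$. Since $\Lambda$ is concave and $\Lambda(0)=0$, one may take $\ell=\Lambda'(0)=\sum\psi_i(\sigma_i)$. Also, $\Lambda(\tau)/\tau$ is nonincreasing. At $\xi=D_1$, the bracket in (18) therefore either vanishes identically or changes sign once, from negative to positive, at some $\tau_1>0$. In the first case all $D_k$ coincide. In the second, for odd $k$,

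$$f_k(D_1)=f_k(D_1)-\tanh^{k-1}(\tau_1/2)\,f_1(D_1)\ge0,$$

so $D_k\le D_1$. This proves the next statement.

**Theorem 4:** *Assume (2). Then $1/2\le D_*\le1/2+\epsilon/4$, and $D_*=1/2$ if and only if the loop is lossless. If all $|\theta_i|\le\pi/2$, then $D_*$ is the zero of $f_1$, and*

$$D_*\le\frac12+\frac12\sum_{i=1}^n\frac{\sinh\sigma_i}{\cosh\sigma_i+\cos\theta_i}. \tag{27}$$

*Remarks:*

(a) A pole at the origin does not change $W$. When all $|\theta_i|\le\pi/2$, no number of added integrators changes $D_*$.

(b) For fixed $A$ and $T\to0$, (20) gives

$$f_1=\delta+\frac{\sigma_\Sigma}2\Big(\delta-\frac{1+\delta^2}2\Big)+O(T^2).$$

Thus $D_*=1/2+\sigma_\Sigma/8+O(T^2)$.

(c) When the right side of (27) is below 1, it is the best bound in terms of the damped poles alone. Adding $N$ pairs $\lambda=\pm j\pi/2$ leaves $\Lambda$ unchanged and multiplies $W$ by $(1+\mathrm{sech}\,\tau)^N$. This concentrates (18) near $\tau=0$. Hence $f_1(\xi)<0$ for large $N$ whenever $2\xi-1<\Lambda'(0)$.

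(d) If all poles are at the origin, then $W=1$ and $f_1$, $f_3$ are given by (20). For $n\le2$, one has $\phi=2D-1$. For CMC, (26) is then the classical rule $m_a>(m_2-m_1)/2$, where $m_2=m_1D/(1-D)$. For $n=3,4$ and $D>1/2$, one has the smaller value $\phi=(5\delta+\delta^3)/6$, with $\delta=2D-1$.

(e) The bound (26) uses only the Jacobian and the slopes at the switching instant. It also holds for a nonlinear ramp and any smooth static nonlinear state feedback, with $m_a=\dot h(d)$ and $-c$ equal to the gradient of $y$ at $x^0(d)$.

## VII. SECOND-ORDER LOOPS

Let $n=2$, with poles $\lambda=-\sigma+j\theta$ and $\bar\lambda$, where $0<\theta<\pi$. For $\chi=(z-1)(z-z_2)$, (15) becomes

$$f_\chi(\xi)=\frac{\mathrm{Im}[e^{\lambda(\xi-1)}(e^\lambda-z_2)]}{\mathrm{Im}\,e^\lambda}.$$

Setting $z_2=\pm1$ gives

$$\kappa_-=-\frac{2\,\mathrm{Im}[(\cosh\lambda-1)/\lambda]}{\mathrm{Im}\,e^\lambda},\qquad\kappa_+=-\frac{2\,\mathrm{Im}[(\sinh\lambda)/\lambda]}{\mathrm{Im}\,e^\lambda}, \tag{28}$$

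$$D_*=\frac12+\frac1\theta\arctan\Big(\tanh\frac\sigma2\,\tan\frac\theta2\Big). \tag{29}$$

**Example 1.** (*Multi-loop state feedback.*) The converter in [1] has $y=v_r-k_ii_L-k_vv_o$, $T=400\ \mu$s, $L=20$ mH, $C=47\ \mu$F and $R=22\ \Omega$. Thus $\sigma=0.1934$ and $\theta=0.3644$, and

$$\kappa_-\approx-1.24,\qquad\kappa_+\approx0.158,\qquad D_*\approx0.549.$$

The jump reported in [1] has $v_sG(0)\approx-0.82$ and $\mu T\approx1.2$. Its gain $\kappa\approx-0.7$ lies in the interval.

The same power stage can also jump under *negative* DC feedback. The construction of Section V with $\rho=0.9$ gives $m_a=0$, $k_v/k_i\approx-0.04469$, $D\approx0.522$ and $\kappa\approx0.089$. No choice of the two gains and the ramp gives a jump point with $\kappa\ge0.159$. □

**Example 2.** (*CMC without a ramp.*) In [2, Example 1], the load is resistive and $T/RC=0.025$, so $\kappa_+<0.01$. The SNB at $D=0.7$ has $\kappa\approx0.67$. By Theorem 2, both merging solutions must be unstable, as observed there.

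In [3, Example 6], the load is a current source, so $\kappa=0$. The capacitor resistance $R_c$ gives $\sigma_\Sigma=R_cT/L=0.005$. Hence $\kappa_+\approx0.0017$ and $D_*\approx0.5006$. A jump is allowed, narrowly, and one is reported at $D=0.4998$. □

**Example 3.** (*The band in (2) cannot be widened.*) Fix $D\in(1/2,1)$, and take lossless poles $\lambda=\pm j\theta$ with $\pi<\theta<\pi/D$. The matrix $J$ is still invertible, so (5)–(8) hold. Equation (19) also holds, with $f_\chi$ replaced by $1-P/\mu$ and $y^0$ scaled by $1/\mu$.

By (3), $c$ can be chosen so that $\mathcal S(\xi)=\sin\theta(\xi-D)$. Take $m_a=0$, and choose $v_r$ so that $\Phi(D)=0$. Then $\mu=\sin\theta(1-D)>0$. On $[0,1]$, the function $\mathcal S$ changes sign only at $D$, so (19) shows that the solution is regular.

One pole is 1. Since $\det E=1$ and $P(0)=cb$, the other pole is

$$1-\frac{cb}\mu=-\frac{\sin\theta D}{\sin\theta(1-D)}.$$

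It lies in $(-1,0)$, because $0<\pi-\theta D<\theta(1-D)<\theta D$. The solution is therefore a jump point, and stable ramp-free solutions exist at duty cycles arbitrarily close to $D$. Its gain is

$$\kappa=\frac{\cos\theta(1-D)-\cos\theta D}{\theta\sin\theta(1-D)}.$$

As $D\to1$, one has $\theta\to\pi$ and $\kappa\to\infty$. For every lossless loop satisfying (2), by contrast, the limits are $\kappa_+=0$ and $D_*=1/2$. □

## VIII. CONCLUSION

The S-plot of [1] carries information about all the sampled-data poles, through the identity (13). For loops satisfying (2), the three questions have the following answers.

1) For order at least two and no integrator, jump points occur exactly at the gains $\kappa_-<\kappa<\kappa_+$. They are possible under negative DC feedback only if the loop is damped. At high switching frequency, the largest such gain is about $\sigma_\Sigma/3$.
2) Without an integrator, one stable solution satisfying (23) excludes SNB and coexisting $T$-periodic solutions for every reference.
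3) The least ramp relative to the comparator slope is given by (26). Ramp-free operation is possible exactly for $D<D_*$, and $D_*=1/2$ for every lossless loop, whatever its order.

These results concern $T$-periodic solutions and local stability. They do not exclude subharmonic or chaotic attractors. Delays, clocked filters, discontinuous conduction, and converters whose state matrix changes with the switch are not covered.

## REFERENCES

[1] C.-C. Fang, "Closed-form critical conditions of saddle-node bifurcations for buck converters," arXiv:1204.3989, 2012.

[2] C.-C. Fang, "Unified model of voltage/current mode control to predict saddle-node bifurcation," arXiv:1202.4533, 2012.

[3] C.-C. Fang, "Using Nyquist or Nyquist-like plot to predict three typical instabilities in DC-DC converters," arXiv:1204.1815, 2012.

[4] C.-C. Fang, "Closed-form critical conditions of subharmonic oscillations for buck converters," arXiv:1203.5612, 2012.

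[5] R. Redl and J. Sun, "Ripple-based control of switching regulators—An overview," *IEEE Trans. Power Electron.*, vol. 24, no. 12, pp. 2669–2680, 2009.

[6] R. B. Ridley, "A new, continuous-time model for current-mode control," *IEEE Trans. Power Electron.*, vol. 6, no. 2, pp. 271–280, 1991.

[7] R. Leblanc, "Representation of a certain class of polynomials," *Canad. Math. Bull.*, vol. 19, no. 3, 1976.

[8] A. T. Fam and J. S. Meditch, "A canonical parameter space for linear systems design," *IEEE Trans. Automat. Control*, vol. 23, no. 3, pp. 454–458, 1978.

[9] V. D. Blondel, M. Gürbüzbalaban, A. Megretski, and M. L. Overton, "Explicit solutions for root optimization of a polynomial family with one affine constraint," *IEEE Trans. Automat. Control*, vol. 57, no. 12, pp. 3078–3089, 2012.

[10] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[11] F. Rodriguez-Villegas, "On the zeros of certain polynomials," *Proc. Amer. Math. Soc.*, vol. 130, no. 8, pp. 2251–2254, 2002.
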